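# Anti-windup-like Compensator Synthesis for Quantized Control Systems: Generically Lossless Conditions and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study static compensation of uniform input quantization in discrete-time linear loops that are stable without quantization. Alsamadi, Ferrante and Tarbouriech gave sufficient matrix inequalities for finite-time convergence into a prescribed set. We extend them to a hierarchy that is also necessary for all data and gains outside a set of measure zero. For the regularized quantizer and the interior of the prescribed set, necessity holds without exception. The hierarchy allows a correction of the controller output, and we determine exactly when the resulting algebraic loop is well posed. We also prove that the design problem is undecidable with a single quantizer when the plant order is unrestricted, and that the required level of the hierarchy has no computable bound. Two examples show an unbounded improvement over the earlier conditions.

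**Keywords:** Quantized control, anti-windup, LMIs, multipliers, undecidability.

## 1. Introduction

### 1.1 Background and motivation

A quantized actuator can create limit cycles or chaotic motion in a stable feedback loop. One remedy is to feed the quantization error back to the controller. For continuous-time systems this was studied by Sofrony and Turner (2015). In discrete time, Alsamadi et al. (2022, Proposition 1) used the sector conditions of Ferrante et al. (2015) to certify that a static compensator drives the state into an ellipsoid in finite time. Their conditions are only sufficient. They also left open the correction of the controller output, which creates a discontinuous algebraic loop.

Error feedback is also central to the dynamic quantizers of Azuma and Sugie (2008) and Sawada and Shin (2010), whose guarantees are worst-case bounds over bounded errors. Finer descriptions of nonlinearities have been developed by Ferrante and Valmorbida (2022) for step functions and by Vahedi Noori et al. (2024) for the repeated ReLU. Both lead to sufficient stability tests.

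Undecidability is known for stability of saturated systems (Blondel et al., 2001) and for reachability under floating-point rounding (Lefaucheux et al., 2022). Those constructions use many nonlinear elements. We know of no earlier converse theorem or undecidability result for the compensation problem considered here.

### 1.2 Contributions

Assuming that the loop is stable without quantization, we obtain three results.

1. Theorem 1 gives a hierarchy of matrix inequalities containing Proposition 1 of Alsamadi et al. (2022). Outside a null set of data and gains, a compensator solves their problem **if and only if** some level is feasible.
2. Proposition 1 characterizes the well-posed output corrections. Theorem 1 covers all of them, after reordering the inputs.
3. Theorem 2 shows that the problem is undecidable for single-input plants of unrestricted order. Hence no terminating test can replace the hierarchy.

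Section 2 formulates the problem and Section 3 gives the main results. Section 4 treats the design of the gains, Section 5 gives examples, and Section 6 concludes. Appendix A contains auxiliary material and Appendix B proves Theorem 2.

### 1.3 Notation

The symmetric, positive semidefinite, positive definite and nonnegative diagonal $n\times n$ matrices form the sets $\mathbb S^n$, $\mathbb S^n_+$, $\mathbb S^n_{++}$ and $\mathbb D^n_+$. We write $\rho(A)$ for the spectral radius, $\operatorname{He}(A)=A+A^\top$, $\Pi[z]=z^\top\Pi z$ and $\mathcal E(P)=\{x:P[x]\le1\}$. The $d\times d$ blocks of $\Pi\in\mathbb S^{2d}$ are $\Pi_{ij}$. The coordinate vectors are $e_i$, and $|\cdot|$ is the Euclidean norm.

## 2. Problem Statement

The plant is
$$x_p^+=A_px_p+B_pq_\Theta(u),\qquad y_p=C_px_p,\tag{1}$$
with $u\in\mathbb R^m$. Here $\Theta=(\theta_1,\dots,\theta_m)$ has positive entries and $q_\Theta(u)_i=\theta_i\operatorname{sign}(u_i)\lfloor|u_i|/\theta_i\rfloor$. With $\psi_\Theta(u)=q_\Theta(u)-u$, the compensated controller is
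$$x_c^+=A_cx_c+B_cy_p+E\psi_\Theta(u),\qquad u=C_cx_c+D_cy_p+F\psi_\Theta(u).\tag{2}$$
For $x=(x_p,x_c)\in\mathbb R^n$, this gives
$$x^+=Ax+B\psi_\Theta(u),\qquad u=Hx+F\psi_\Theta(u),\tag{3}$$
where
$$A=\begin{bmatrix}A_p+B_pD_cC_p&B_pC_c\\B_cC_p&A_c\end{bmatrix},\quad B=\begin{bmatrix}B_p(I+F)\\E\end{bmatrix},\quad H=\begin{bmatrix}D_cC_p&C_c\end{bmatrix}.$$
We call $F$ *well posed* if $u=y+F\psi_\Theta(u)$ has exactly one solution for every $y\in\mathbb R^m$.

**Problem 1.** Given $\mathcal U=\mathcal E(U)$ with $U\in\mathbb S^n_+$, find $E$ and a well-posed $F$ such that some compact $\mathcal S\subset\mathcal U$ containing the origin is uniformly globally finite-time attractive (UGFTA, see Appendix A) for (3).

Alsamadi et al. (2022) take $F=0$. They prove that $\mathcal S=\mathcal E(P)$ works if $P\in\mathbb S^n_{++}$, $\tilde S_1,\tilde S_2\in\mathbb D^m_+$ and $\tau\in(0,1)$ satisfy
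$$\begin{bmatrix}(\tau-1)P&-H^\top\tilde S_2&A^\top P\\ \star&-\tilde S_1-2\tilde S_2&B^\top P\\ \star&\star&-P\end{bmatrix}\prec0,\qquad\Theta^\top\tilde S_1\Theta\le\tau,\qquad U\preceq P.\tag{4}$$
These inequalities imply our standing assumption.

**Assumption 1.** $\rho(A)<1$.

Let $T=\operatorname{diag}(\Theta)$ and
$$\mathcal G_d=\{(k,w)\in\mathbb Z^d\times[-1,1]^d:\ k_iw_i\le0\text{ for all }i\}.$$
The pairs $(T^{-1}q_\Theta(u),T^{-1}\psi_\Theta(u))$ are exactly the points of $\mathcal G_m$ with all $|w_i|<1$. Closing the graph of the quantizer, as is customary for discontinuous systems (Goebel et al., 2012), gives the *regularized system*
$$x^+=Ax+BTw,\qquad Tk=Hx+(I+F)Tw,\qquad(k,w)\in\mathcal G_m.\tag{5}$$
Every solution of (3) solves (5). The sector conditions behind (4) describe $\mathcal G_m$ with the requirement $k\in\mathbb Z^m$ dropped.

## 3. Main results

We first settle the algebraic loop.

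**Proposition 1.** *The gain $F$ is well posed if and only if it is strictly lower triangular after some reordering of the inputs.*

**Proof.** In the triangular case the $u_i$ are determined successively.

For the converse, replace $F$ by $T^{-1}FT$, so that all $\theta_i=1$. The map
$$\Phi(u)=u-F\psi_\Theta(u)=q_\Theta(u)+(I+F)(u-q_\Theta(u))$$
is a bijection. It equals $(I+F)u$ near zero, so $I+F$ is invertible. Let $v_i=(I+F)e_i$, let $\chi$ be the indicator function of $(I+F)(0,1)^m$, and let $\mathsf T_a$ denote translation by $a$.

Up to a null set, each coordinate axis is partitioned into the intervals $k+(0,1)$ with $k\ge0$ and $k+(-1,0)$ with $k\le0$. On each interval the quantizer equals $k$. The images under $\Phi$ of the resulting cubes tile $\mathbb R^m$, so
$$\prod_{i=1}^m\Big(\sum_{k\ge0}\mathsf T_{ke_i}+\sum_{k\le0}\mathsf T_{ke_i-v_i}\Big)\chi=1\quad\text{a.e.}$$
The expanded sum is locally finite. Apply $\prod_i(1-\mathsf T_{e_i})$. The right side vanishes and the sums telescope, giving
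$$\prod_{i=1}^m(1-\mathsf T_{-Fe_i})\chi=0\quad\text{a.e.}$$
If $a\ne0$, then $1-\mathsf T_a$ is injective on compactly supported functions, since a periodic function with compact support vanishes. Hence $Fe_i=0$ for some $i$.

The other $m-1$ equations of the loop then do not involve $u_i$, and the $i$th equation determines $u_i$ from the other unknowns. Deleting row and column $i$ therefore leaves a well-posed gain. Place input $i$ last and use induction. ∎

Next we introduce multipliers that use integrality. For integers $d,\nu\ge1$, let $\mathcal M_{d,\nu}$ consist of the pairs $(\Pi,c)\in\mathbb S^{2d}\times\mathbb R_{\ge0}$ for which there are $a,b\ge0$ with
$$\Pi\preceq a\operatorname{diag}(-dI,\nu^2I),\qquad\Pi_{22}+bI\succeq0,\tag{6a}$$
$$\Pi[k,w]+\frac{bd}{4\nu^2}\le c\quad\text{for all }(k,w)\in\mathcal G_d\text{ with }|k|\le\nu,\ \nu w\in\mathbb Z^d.\tag{6b}$$
These are finitely many LMIs, and they do not involve the plant or the controller.

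**Lemma 1.**

1. *If $(\Pi,c)\in\mathcal M_{d,\nu}$, then $\Pi[k,w]\le c$ on $\mathcal G_d$.*
2. *If $\Pi_0[k,w]\le c_0$ on $\mathcal G_d$, $c>c_0$ and $\delta>0$, then $(\Pi_0-\operatorname{diag}(\delta I,0),c)\in\mathcal M_{d,\nu}$ for all large $\nu$.*

**Proof.** If $|k|>\nu$, then (6a) gives $\Pi[k,w]\le0$. Otherwise, round each $w_i$ independently to an adjacent point of $\mathbb Z/\nu$, preserving its mean. The resulting $(k,\tilde w)$ lies in $\mathcal G_d$, and
$$\mathbb E\,\Pi[k,\tilde w]=\Pi[k,w]+\sum_i(\Pi_{22})_{ii}\operatorname{Var}\tilde w_i\ge\Pi[k,w]-\frac{bd}{4\nu^2}.$$
Now (6b) proves item 1.

For item 2, taking $w=0$ shows that $c_0\ge0$ and $(\Pi_0)_{11}\preceq0$. Hence $\Pi_0-\operatorname{diag}(\delta I,0)\preceq\operatorname{diag}(-\frac\delta2I,a_0I)$ for some $a_0$. Take $a=\delta/(2d)$, $b=\|(\Pi_0)_{22}\|$ and $\nu$ large. ∎

Fix a horizon $N\ge1$ and put $d=Nm$. Stack $\mathbf k=(k_0,\dots,k_{N-1})$ and $\mathbf w=(w_0,\dots,w_{N-1})$. For arbitrary $\xi=(x_0,\mathbf w)\in\mathbb R^{n+d}$, the two linear equations in (5) define matrices $X_0,X_N,Z$ by
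$$X_0\xi=x_0,\qquad X_N\xi=x_N,\qquad Z\xi=(\mathbf k,\mathbf w).$$
*Level $(N,\nu)$* asks for $P\in\mathbb S^n_{++}$, $S_1,S_2\in\mathbb D^d_+$, $(\Pi,c)\in\mathcal M_{d,\nu}$ and $\tau\in(0,1)$ such that
$$X_N^\top PX_N-(1-\tau)X_0^\top PX_0-Z^\top MZ\prec0,\qquad M:=\Pi+\begin{bmatrix}0&S_2\\S_2&S_1\end{bmatrix},\tag{7a}$$
$$\operatorname{trace}S_1+c\le\tau,\tag{7b}$$
$$U\preceq P.\tag{7c}$$
By a Schur complement, (4) is the case $N=1$, $F=0$, $(\Pi,c)=(0,0)$, $S_i=T\tilde S_iT$.

**Theorem 1.** *Let Assumption 1 hold and let $F$ be strictly lower triangular.*

1. *If (7) holds, then $\mathcal E(P)\subset\mathcal U$ is UGFTA for (5) and for (3).*
2. *Some level of (7) is feasible if and only if some compact subset of the interior of $\mathcal U$ is UGFTA for (5).*
3. *Fix the dimensions, $U$ and $F$. For $(A_p,B_p,C_p,A_c,B_c,C_c,D_c,E,\Theta)$ outside a Lebesgue-null set, $(E,F)$ solves Problem 1 if and only if some level of (7) is feasible.*

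Requiring decrease only after several steps is a classical device (Aeyels and Peuteman, 1998). The penalty used in the proof of item 2 is in the spirit of Finsler's lemma.

**Proof.** Let $V(x)=P[x]$. Let $\Omega$ be the set of points visited by bounded solutions of (5) defined on all of $\mathbb Z$. Its properties are collected in Lemma 2 of Appendix A.

*Item 1.* By Lemma 1 and (7b), $M[\mathbf k,\mathbf w]\le\tau$ on $\mathcal G_d$. Since (7a) is strict, there is $\varrho\in(0,1-\tau)$ such that solutions of (5) satisfy
$$V(x_{t+N})\le(1-\tau-\varrho)V(x_t)+\tau.$$
Taking suprema along a bounded solution gives $V\le\tau/(\tau+\varrho)<1$ on $\Omega$. By Lemma 2, $\mathcal E(P)$ is UGFTA, and it lies in $\mathcal U$ by (7c). A slightly smaller ellipsoid is also UGFTA, which proves "only if" in item 2.

*Item 2, "if".* By Lemma 2, $\max_\Omega U[x]<1$. Take $P=U+\eta I$ with $\eta>0$ small, and choose constants with
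$$\max_\Omega V<\gamma_1,\qquad\sigma>0,\qquad c_0:=(1+\sigma)\gamma_1<c<\tau<1.$$
For $N\ge J$, set $z_0=0$ and $z_{t+1}=Az_t+BTw_t$, and define
$$\Delta(\mathbf k,\mathbf w)=\sum_{t=N-J}^{N-1}|Tk_t-Hz_t-(I+F)Tw_t|^2.$$
On $\mathcal G_{Nm}$ we have $V(z_t)\le\bar V$, with $\bar V$ independent of $t$ and $N$.

There are $J$ and $\delta_0>0$ such that, for all $N\ge J$ and all points of $\mathcal G_{Nm}$,
$$\Delta\le\delta_0\ \Longrightarrow\ V(z_N)\le\gamma_1.$$
Indeed, counterexamples with $J\to\infty$ and $\delta_0\to0$ would have endpoints accumulating in $\Omega$, by Lemma 2. This contradicts $\max_\Omega V<\gamma_1$.

Put $\mu=(1+\sigma)\bar V/\delta_0$ and define the quadratic form
$$\Pi_0[\mathbf k,\mathbf w]=(1+\sigma)V(z_N)-\mu\Delta(\mathbf k,\mathbf w).$$
Then $\Pi_0\le c_0$ on $\mathcal G_{Nm}$, and neither $J$ nor $\mu$ depends on $N$.

For $(\mathbf k,\mathbf w)=Z\xi$ we have $x_t=z_t+A^tx_0$. The residuals in $\Delta$ are therefore $HA^tx_0$, and Young's inequality gives
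$$V(x_N)-\Pi_0[Z\xi]\le(1+\sigma^{-1})V(A^Nx_0)+\mu\sum_{t=N-J}^{N-1}|HA^tx_0|^2.$$
For large $N$ the right side is at most $\frac{1-\tau}2V(x_0)$. Thus (7) holds with $\Pi=\Pi_0$, $S_1=\frac{\tau-c}{d}I$ and $S_2=0$. It still holds with $\Pi=\Pi_0-\operatorname{diag}(\delta I,0)$ for small $\delta>0$. By Lemma 1, this pair $(\Pi,c)$ belongs to $\mathcal M_{d,\nu}$ for large $\nu$.

*Item 3.* Only necessity remains. Define
$$H_0=(I+F)^{-1}H,\quad F_0=I-(I+F)^{-1},\quad A_0=A-BH_0,\quad B_0=B(I+F)^{-1}.$$
With $u_t=T(k_t-w_t)$, the linear equations in (5) become
$$x_{t+1}=A_0x_t+B_0Tk_t,\qquad u_t=H_0x_t+F_0Tk_t.\tag{8}$$
Call $(t,i)$ a *tie* if $u_{t,i}=\theta_ij_{t,i}$ for a nonzero integer $j_{t,i}$. Let $\mathcal N_1$ be the set of parameters for which some $x_0$ and some finite integer sequence $\mathbf k$ produce ties whose rows $e_i^\top H_0A_0^t$ are linearly dependent. This is a countable union of semialgebraic sets, hence measurable.

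To show that $\mathcal N_1$ is null, fix the matrices and multiply $(A_p,B_p,A_c,B_c,E)$ by $\lambda>0$. This multiplies $A_0$ and $B_0$ by $\lambda$. In terms of the unscaled matrices,
$$\lambda^{-t}(u_t-F_0Tk_t)-\sum_{s<t}\lambda^{-s}H_0A_0^{t-1-s}B_0Tk_s=H_0A_0^tx_0.$$
Fix $\mathbf k$, a set of pairs $(t,i)$ with dependent rows, and the integers $j_{t,i}$. There are countably many such choices. For each, fix one nontrivial relation $\sum a_{t,i}e_i^\top H_0A_0^t=0$.

If all these pairs are ties, the relation eliminates $x_0$ and leaves a polynomial equation in $(\lambda^{-1},\Theta)$. Let $(t,i)$ be lexicographically last with $a_{t,i}\ne0$. Since $F_0$ is strictly lower triangular, the coefficient of $\lambda^{-t}\theta_i$ is $a_{t,i}j_{t,i}\ne0$. The exceptional $(\lambda,\Theta)$ therefore form a null set. Fubini's theorem in polar coordinates shows that $\mathcal N_1$ is null.

Outside $\mathcal N_1$, every finite solution of (5) is a limit of solutions of (3). To see this, keep $\mathbf k$ fixed in (8). At a non-tie, $u_{t,i}$ is interior to the quantization cell of $k_{t,i}$. The rows of the ties are independent, so an arbitrarily small change of $x_0$ moves all ties into the interiors of their cells.

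Now let $\mathcal S\subset\mathcal U$ be compact and UGFTA for (3). Choose $N$ larger than its reaching time from a bounded neighborhood of $\Omega$. Every point of $\Omega$ ends an $N$-step solution of (5) starting in $\Omega$, so it is a limit of points of $\mathcal S$. Hence
$$\gamma:=\max_{x\in\Omega}U[x]\le1.$$

Finally, item 2 applied to $U/s$ and the strictness of (7a) show that $\{\gamma<s\}$ is open for every $s>0$. Thus $\gamma$ is measurable. Multiplying $\Theta$ by $s$ multiplies $\gamma$ by $s^2$, so $\mathcal N_2=\{\gamma=1\}$ is null. Outside $\mathcal N_1\cup\mathcal N_2$ we have $\gamma<1$, and Lemma 2 and item 2 give feasibility. ∎

**Remark 1.** The exceptional set cannot be omitted. Take $x_a^+=x_a-q_1(x_a)$, $x_b^+=q_1(x_a)$ and $\mathcal U=\{|x_b|\le\frac12\}$. After two steps, $|x_a|<1$ and $x_b=0$. A regularized solution, however, can rest at $x_a=1$ for any length of time and then produce $x_b=1$.

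The next result, proved in Appendix B, explains why infinitely many levels are needed.

**Theorem 2.** *No algorithm decides whether Problem 1 is solvable, even for rational data satisfying Assumption 1 with one input, one measured output, one controller state and $\Theta=1$. The plant order is part of the input. On the same class, it is undecidable whether some gains make some level of (7) feasible.*

At a fixed level, feasibility is decidable by Tarski's theorem. Consequently, no computable function of the data bounds the smallest feasible $N+\nu$.

## 4. Compensator design and optimization aspects

### 4.1 Optimization

To minimize the ultimate bound, replace (7c) by $sU\preceq P$ and maximize $s$. By Theorem 1 and Lemma 2, the supremum over all levels and gains is exactly $1/\gamma^\star$, where
$$\gamma^\star=\inf_{E,F}\ \max_{x\in\Omega}U[x]$$
is the optimal ultimate bound of (5), $F$ is strictly lower triangular, and $1/0=\infty$.

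In contrast, (4) has the following limitation, whatever gain is chosen.

**Proposition 2.** *Let $m=1$ and let $A_p$ have an eigenvalue $\lambda$ with $|\lambda|>1$. Then (4) implies*
$$\Theta^2B^\top UB\le\big(1-\rho(A)^2\big)\frac{|\lambda|+1}{|\lambda|-1}.$$

**Proof.** In the norm induced by $P$, (4) gives, for all complex $(x,\psi)\ne0$,
$$\|Ax+B\psi\|_P^2<(1-\tau)\|x\|_P^2+\tilde S_1|\psi|^2+2\tilde S_2\operatorname{Re}\bar\psi(Hx+\psi).$$
Taking $\psi=0$ gives $\rho(A)^2\le\|A\|_P^2<1-\tau$.

The matrix $A-BH$ is block triangular with diagonal block $A_p$. Choose $v$ with $(A-BH)v=\lambda v$ and $\|v\|_P=1$. Taking $(x,\psi)=(v,-Hv)$ gives $|\lambda|^2-1<\tau|Hv|^2/\Theta^2$. Also, $BHv=Av-\lambda v$ gives $\|B\|_P|Hv|\le1+|\lambda|$. Combine these inequalities with $U\preceq P$. ∎

### 4.2 SDP-based compensator design

For fixed $(E,F,\tau)$, each level is a semidefinite program. It is also convex in the gains and $P^{-1}$ jointly when the multipliers are fixed.

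Let $K$ be the upper half of $Z$, and put
$$Q=P^{-1},\qquad\hat X=X_N\operatorname{diag}(Q,I),\qquad\hat K=K\operatorname{diag}(Q,I).$$
The first $n$ columns of $X_N$ and $K$ do not depend on the gains, and the others are affine in them. Hence $\hat X$ and $\hat K$ are affine in $(Q,E,F)$. By (6a) we may write $M_{11}=-G^\top G$.

**Proposition 3.** *For fixed $(M,\tau)$, conditions (7a) and (7c) are equivalent to the following LMIs in $(Q,E,F)$:*
$$\begin{bmatrix}-\operatorname{diag}((1-\tau)Q,M_{22})-\operatorname{He}\big(\hat K^\top[\,0\ \ M_{12}]\big)&\hat X^\top&\hat K^\top G^\top\\ \star&-Q&0\\ \star&\star&-I\end{bmatrix}\prec0,\quad U^{1/2}QU^{1/2}\preceq I.\tag{9}$$
*There is a sequence of triples $(N,M,\tau)$, depending only on $m$, with the following property. Under the hypotheses of Theorem 1, the gains feasible for at least one of the corresponding LMIs (9) are exactly those in its item 2.*

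**Proof.** Apply the congruence $\operatorname{diag}(Q,I)$ to (7a) and take Schur complements. The second inequality in (9) is equivalent to $U\preceq Q^{-1}$.

For the last claim, choose at each level a countable dense subset of the tuples $(S_1,S_2,\Pi,c,\tau)$ satisfying (7b). Strictness of (7a) allows any feasible tuple to be replaced by a nearby chosen one. ∎

**Remark 2.** The two semidefinite programs can be alternated, as is usual in multiplier-based synthesis. We do not claim that this alternation reaches the global optimum. The joint problem is nonconvex, and (6b) has exponentially many inequalities in $Nm$.

## 5. Numerical Examples

Both examples have unit quantization steps and $F=0$, so they lie in the original setting.

**Example 1.** For $0<\epsilon\le1$, consider the unstable plant and PI controller
$$x_p^+=2x_p+q_1(u),\qquad x_c^+=x_c+x_p+E\psi_1(u),\qquad u=-(2+\epsilon)x_p-\epsilon x_c,$$
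with $\mathcal U=\{|x_p|\le h\}$. Here $\rho(A)=1-\epsilon$. By Proposition 2, (4) requires $h\ge1/\sqrt{6\epsilon}$ for every $E$.

For $E=-1$ we have $AB=0$, so $|x_p|\le1$ on $\Omega$. Theorem 1 therefore certifies every $h>1$. The ratio of the two bounds tends to infinity as $\epsilon\to0$.

**Example 2.** Consider
$$x_a^+=2x_a+q_1(u_1),\qquad x_b^+=q_1(u_2),\qquad x_c^+=x_c+x_a+E\psi_\Theta(u),$$
with $u_1=-3x_a-x_c$, $u_2=0.9x_a$ and $\mathcal U=\{|x_b|\le h\}$. The matrix $A$ is nilpotent.

*Compensation is needed.* For $E=0$, the point $(x_a,x_c)=(1.2,-0.3)$ generates a 4-cycle on which $|x_b|$ reaches $1$.

*Sector conditions cannot certify $h<0.45$ for any $E$.* Drop integrality from (5) and keep $w_2=0$. While $|u_1|\le1$, the choice $k_1=0$ is allowed and gives linear dynamics with eigenvalue $2$. Along its eigenvector $u_1\ne0$, since $\rho(A)<1$. Thus a solution with bounded infinite past reaches $u_1=1$.

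At that point both $k_1=0$ and $k_1=1$ are allowed. One of them gives $|x_a|\ge\frac12$, and one step later $|x_b|\ge0.45$. This excludes every argument using only the sector conditions or the error bound, whatever its horizon or Lyapunov function.

*Conditions (7) certify every $h>0$ with $N=3$.* Take $E=[-1\ \ 0]$. The linear equations give $x_a=-x_c=w_{t-1,1}$ at times $t\ge2$. Set
$$\Pi_0[\mathbf k,\mathbf w]=h^{-2}\Big(k_{2,2}^2-100\,(k_{2,2}-w_{2,2}-0.9w_{1,1})^2\Big).$$
This is nonpositive on $\mathcal G_6$, because the inner parenthesis has modulus at least $|k_{2,2}|/10$ there. That parenthesis vanishes on the range of $Z$.

Choose $P=\operatorname{diag}(\frac1{50},h^{-2},\frac1{50})$, $S_1=\frac1{24}I$, $S_2=0$, $c=\frac14$ and $\tau=\frac12$. The form in (7a) becomes
$$\tfrac1{25}w_{2,1}^2-\tfrac1{24}|\mathbf w|^2-\tfrac12P[x_0],$$
which is negative definite. Lemma 1 supplies a suitable $\nu$.

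## 6. Conclusion

For loops that are stable without quantization, a longer horizon and one additional multiplier make the conditions of Alsamadi et al. necessary and sufficient outside a null set of data and gains. The same conditions cover all well-posed output corrections. The required level is not computably bounded, even with one quantizer. Our reduction lets the plant order grow, so it leaves open whether Problem 1 is decidable in fixed dimension.

## Appendix A. Auxiliary results and definitions

**Definition 1** (Alsamadi et al., 2022). A closed set $\mathcal S$ is UGFTA if there is a locally bounded function $\mathcal T$ such that every solution satisfies $x_t\in\mathcal S$ for all $t\ge\mathcal T(\operatorname{dist}(x_0,\mathcal S))$.

**Lemma 2.** *Under the hypotheses of Theorem 1, the following hold.*

1. *Consider uniformly bounded segments of lengths tending to infinity, with $(k_t,w_t)\in\mathcal G_m$, that satisfy the equations in (5) with errors tending uniformly to zero. Their endpoints accumulate only in $\Omega$.*
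2. *The set $\Omega$ is compact, $\Omega=-\Omega$, and every compact neighborhood of $\Omega$ is UGFTA for (5).*
3. *A compact UGFTA set for (3) or (5) contains the endpoint of every bounded solution of that system with an infinite past.*

**Proof.** Solutions extend forward by Proposition 1. They satisfy $|x_t|\le\|A^t\||x_0|+C$, with $C$ independent of the solution.

For item 1, shift the segments to end at time zero and extract a diagonal subsequence. Since $\mathcal G_m$ is closed, the limit is a bounded solution on $t\le0$. It extends to a bounded solution on $\mathbb Z$.

The estimate above bounds $\Omega$, and item 1 shows that it is closed. Symmetry follows from $\mathcal G_m=-\mathcal G_m$. If a compact neighborhood were not UGFTA, solutions from a bounded set would lie outside it at arbitrarily late times, contradicting item 1.

For item 3, apply Definition 1 from a sufficiently early time. ∎

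## Appendix B. Proof of Theorem 2

We build a loop in which a state outside $\mathcal U$ has a bounded infinite past exactly when a given machine never halts. The computation is written backward in time in the quantizer output.

Three classical devices are used: alternately reversed machine configurations (Hartmanis, 1967), a $\beta$-encoder with a perturbed threshold (Daubechies et al., 2006), and Sidon sets for separating interleaved signals.

### B.1 Computations as linear inequalities

Consider deterministic one-tape machines, started on a blank tape, whose nonblank letters are either marked or unmarked. On reading a blank, the machine writes a marked letter and reverses direction. Otherwise it writes an unmarked nonblank letter and keeps its direction. Such a machine can simulate any Turing machine by recording the simulated head on the tape. Its halting problem is therefore undecidable. We may assume that it performs at least four steps.

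Let $\Gamma$ be its alphabet and $\Sigma$ its set of instructions. Write $\operatorname{rd}\sigma$ and $\operatorname{wr}\sigma$ for the letters read and written by $\sigma$. Number the steps from $-1$, so that blanks are read at steps $-1,0,2,5,\dots$. For $j\ge0$, an infinite run satisfies:

- **(R1)** $\sigma_{j+1}$ starts in the state in which $\sigma_j$ ends. It reads a blank exactly when $\sigma_j$ reads a marked letter.
- **(R2)** If $\sigma_j$ reads a blank and $j-l$ is the previous such step, then $\operatorname{rd}\sigma_{j+s}=\operatorname{wr}\sigma_{j-s}$ for $1\le s\le l$.

Conversely, an infinite sequence that starts with the true $\sigma_0,\sigma_1,\sigma_2$ and satisfies these rules for $j\ge2$ is the run. This follows by induction on the sweeps.

Let $D=\Sigma\sqcup\Gamma$. Encode $\sigma_j$ by the vector $b_j\in\{0,1\}^D$ with ones exactly at $\sigma_j$ and $\operatorname{wr}\sigma_j$. For $0<\kappa\le1/100$, define two kinds of tests on arbitrary binary sequences $(b_j)$.

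There is a *pair test* for each $\alpha\in(\{0,1\}^D)^2$ that does not encode two instructions obeying (R1). With $d_H$ the Hamming distance, set
$$f_\alpha(j)=d_H((b_j,b_{j+1}),\alpha)-\tfrac12,\qquad h_\alpha(j)=0.$$
There is a *letter test* for each $a\in\Gamma$:
$$f_a(j)=2[\operatorname{rd}\sigma_j\text{ nonblank}]+\sum_{s\ge1}\kappa^{s-1}\Big(\tfrac12[\operatorname{rd}\sigma_{j+s}\text{ marked}]-[\operatorname{rd}\sigma_{j+s}=a]\Big),$$
$$h_a(j)=\sum_{s=1}^j\kappa^{s-1}b_{j-s,a}.$$
Each bracket stands for the corresponding sum of bits indexed by $\Sigma$. Thus every $f_\alpha(j)$ is affine in $b_j,b_{j+1},\dots$.

**Lemma 3.**

1. *Suppose that $b_0,b_1,b_2$ are the true codes and that $f_\alpha(j)+h_\alpha(j)\ge-\kappa^{j-1}/100$ for all tests and all $j\ge2$. Then the machine never halts.*
2. *The codes of an infinite run satisfy $f_\alpha(j)+h_\alpha(j)>0$ for all tests and all $j\ge0$, provided the sum in $h_a$ is extended to $s=j+1$.*

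**Proof.** In item 1, the pair tests force valid codes and (R1). Suppose that (R2) fails at some $j\ge2$, first at the index $s\le l\le j$. Take $a=\operatorname{rd}\sigma_{j+s}$. In $f_a(j)+h_a(j)$, the coefficient of $\kappa^{s-1}$ is at most $-\frac12$. Earlier coefficients vanish, and later ones are at most $\frac32$. The sum is below $-\kappa^{s-1}/100$, a contradiction.

In item 2, each pair test is at least $\frac12$. If $\sigma_j$ does not read a blank, each letter test is at least $2-1/(1-\kappa)>0$. If it does, the coefficients vanish for $s<l$, equal $\frac12$ at $s=l$, and are at least $-1$ afterwards. ∎

### B.2 The loop

Let $\beta=3/2$ and $\eta=1.2\beta^{-16}$. Integers $L,W$ and a stable filter $g=(g_s)_{s\ge1}$ with $\|g\|_1\le\eta$ are chosen below. The plant has input $k_t$, output $u_t$ and equations
$$y_t=\sum_{s\ge1}g_sk_{t-s},\qquad u_t=\beta r_{t-L}+y_t,\qquad r_t=\beta r_{t-L}-k_t.$$
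Its state consists of the last $L$ values of $r$, the last $3W$ values of $k$, and the state of a stable realization of $g$. Take $D_c=1$ and $A_c=B_c=C_c=0$. Then $E$ affects only the bounded controller state, and Proposition 1 forces $F=0$.

Without quantization, $r_t=-y_t$ and $k_t=y_t-\beta y_{t-L}$. Since $(1+\beta)\eta<1$, any mode of modulus at least one has $k=0$, and hence zero state. Thus Assumption 1 holds.

Consider a bounded solution of (5) on $\mathbb Z$. We have $w_t=-(r_t+y_t)$, so
$$|r_t+y_t|\le1,\qquad k_t(r_t+y_t)\ge0,\qquad r_t=\sum_{s\ge1}\beta^{-s}k_{t+sL}.\tag{B.1}$$
Also $\sup|k|\le\sup|u|\le\beta+(1+\beta)\eta\sup|k|$. Hence $k_t\in\{-1,0,1\}$ and $|y_t|\le\eta$. Moreover,
$$k_t=1\ \Longrightarrow\ k_{t-sL}\in\{0,1\}\quad(1\le s\le15).\tag{B.2}$$
Indeed, $k_t=1$ gives $r_t\ge-\eta$. Induction on $s$ then gives $r_{t-sL}\ge\beta^{-s}(1-\eta)>\eta$, and so $k_{t-sL}\ge0$.

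### B.3 Layout

Assign distinct powers of two $p_\alpha$, called *tracks*, to the elements of $D$, the pair tests, a *master test* $o$, and a *reference* $*$. The letter test $a$ uses the track of $a\in D$. Put $L=2\max p_\alpha+1$. The tracks have the Sidon property: the sum of two tracks determines them up to order.

Let $R\ge32$ be a multiple of $8$, and put
$$W=RL,\qquad\kappa=\beta^{-R},\qquad\varepsilon=\beta^{4-R}.$$
The *cell* $(j,i,p)$ is the time $-(jR+i)L-p$, where $0\le i<R$ and $0\le p<L$. It lies in block $j$, row $i$ and track $p$. There are three kinds of cells.

- The *data cells* are $(j,20,p_\delta)$ with $\delta\in D$. The values of $k$ there form $b_j$.
- The *1-cells* are the reference cell $(j,20,p_*)$ and the cells in rows divisible by $8$, except row $8$ of each test track, including the master track.
- All remaining cells are *0-cells*.

The *test cell* of $\alpha$ in block $j$ is the 1-cell $(j,16,p_\alpha)$. A block *conforms* if $k$ equals $1$ on its 1-cells, equals $0$ on its 0-cells, and is binary on its data cells.

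Let $n_1$ be the number of 1-cells per block. Put $\varsigma^\star=W^2n_1+2$, and give block $j$ the score
$$\varsigma(j)=W^2\sum_{\text{1-cells}}k-W\sum_{\text{0-cells}}k+\sum_{\text{data cells}}k.$$
A conforming block has score $\varsigma^\star+\|b_j\|_1-2$.

In a bounded solution, every nonconforming block has score at most $\varsigma^\star-2$. A wrong 1-cell loses at least $W^2$, while the 0-cells and data cells together contribute at most $W^2$. If all 1-cells are correct, (B.2) makes every other cell binary. A wrong 0-cell then loses $W$, which exceeds the contribution of the data cells.

### B.4 The filter

Let $\bar r$ be the value of the series in (B.1) at a test cell when all blocks conform and all data vanish. This rational number is the same for all tests, and
$$\bar r\le\frac{\beta^{-16}}{1-\beta^{-8}}<1.05\beta^{-16}.$$
Let $g$ be the sum of a tap $-\bar r$ at lag $8L$ and $\varepsilon(g^1+g^2+g^3)$, defined as follows.

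- For each pair or letter test $\alpha$, the filter $g^1$ places the coefficient of $b_{j+s,\delta}$ in $f_\alpha(j)$ at lag $(sR+4)L+p_\delta-p_\alpha$. We have $\|g^1\|_1\le C$, with $C$ computable and independent of $R$.
- The finite filter $g^2$ outputs $W\varsigma(j+1)$ at the master cell of block $j$.
- For each test $\alpha$, including $o$, the filter $g^3$ has one tap at lag $4L+p_*-p_\alpha$. At the test cell of $\alpha$, this tap reads the reference cell and supplies an adjustable constant.

We must check what each tap reads at the other test cells. A tap of $g^1$ or $g^3$ joining $\alpha$ to $\delta$ always has $\delta\ne\alpha$. At a test $\alpha'\ne\alpha$, it reads offset $p_\delta-p_\alpha+p_{\alpha'}$ from the start of row $20$. This lies in row $19$ or $20$, and it is a 0-cell by the Sidon property.

At a test $\alpha\ne o$, the window of $g^2$ is shifted by less than one row. The only data cells it meets are those of block $j+1$. Data cell $\delta$ receives the weight intended for offset $p_\delta-p_\alpha+p_o$, which is again a 0-cell. Its weight is therefore $-W^2$.

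We can thus choose the constants in $g^3$ so that the next two identities hold. If block $j$ conforms, then at its master cell
$$y=-\bar r+\varepsilon\Big(W\big(\varsigma(j+1)-\varsigma^\star+\tfrac12\big)+\zeta\Big),\qquad|\zeta|\le C.\tag{B.3}$$
If all blocks with index at least $j$ conform, then $\zeta=0$, and at each other test cell of block $j$,
$$y=-\bar r+\varepsilon\Big(f_\alpha(j)-W^2(\|b_{j+1}\|_1-2)\Big).\tag{B.4}$$

If blocks $0,\dots,j$ conform, the series in (B.1) gives, at each test cell of block $j$,
$$r=\bar r+\varepsilon\big(h_\alpha(j)+\zeta'\big),\qquad|\zeta'|\le4\beta^{-20}\kappa^{j-1}<\kappa^{j-1}/100,\tag{B.5}$$
where $h_o=0$. Here the data of block $j-s$ have weight $\beta^{4-sR}=\varepsilon\kappa^{s-1}$. Positive times contribute an error of at most $2\sum_{s>jR+16}\beta^{-s}$.

For a fixed machine, $\|g^2\|_1+\|g^3\|_1=O(R^4)$, whereas $\varepsilon$ decays exponentially in $R$. We can therefore compute $R$ with $\|g\|_1\le\eta$ and $W>2C+1$. The transfer function of $g$ is a polynomial in $z^{-1}$ with rational coefficients, divided by $1-\kappa z^{-W}$. It has a stable rational realization.

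### B.5 The reduction

Prescribe blocks $0,1,2$ to conform and to carry the true codes. Define a linear function of the state at time $1$ by
$$\ell(x)=3W\sum_{\text{prescribed ones}}k-\sum_{\text{prescribed zeros}}k.$$
Let $\ell^\star$ be its value on the prescribed word. As in Section B.3, (B.2) shows that a bounded solution has $\ell\le\ell^\star-1$ unless these blocks are as prescribed. Define $U$ by
$$U[x]=\frac{\ell(x)^2}{(\ell^\star-\frac12)^2}.$$

*Suppose that a bounded solution of (5) on $\mathbb Z$ has the prescribed blocks.* Assume that blocks $0,\dots,j$ conform, with $j\ge2$. At the master cell of block $j$, (B.1) gives $r+y\ge0$. By (B.3), (B.5) and $W>2C+1$, the integer $\varsigma(j+1)$ is at least $\varsigma^\star$. Hence block $j+1$ conforms and $\|b_{j+1}\|_1\ge2$.

By induction, this holds for all $j\ge2$. At the other test cells, $r+y\ge0$ together with (B.4) and (B.5) now gives the hypothesis of item 1 of Lemma 3. The machine therefore never halts.

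*If the machine halts,* it follows that $|\ell|\le\ell^\star-1$ on $\Omega=-\Omega$. Then $\Omega$ lies in the interior of $\mathcal U$. By Lemma 2 and Theorem 1, every $E$ solves Problem 1 and makes some level feasible.

*If the machine never halts,* define $k$ so that all blocks conform, with the true codes for $j\ge-1$ and zero data for $j<-1$. Define $r$ by the series in (B.1) and $y$ by the filter. We claim that $0<r_t+y_t<1$ for all $t\le0$.

- Ones occur only in rows divisible by $4$. Hence $r_t+y_t\le\beta^{-1}/(1-\beta^{-4})+\eta<1$.
- Every cell other than a test cell is followed within $15$ rows by a one on the same track. Hence $r_t\ge\beta^{-15}>\eta$ there.
- At a master cell, $r+y=\varepsilon W/2>0$.
- At the other test cells, $r+y=\varepsilon(f_\alpha+h_\alpha)$ with the extended sum. This is positive by item 2 of Lemma 3.

Since $u_t=k_t+r_t+y_t$ and $k_t\in\{0,1\}$, we obtain $q_1(u_t)=k_t$ for $t\le0$. For every $E$, this gives a bounded solution of (3) with an infinite past that ends at a state with $\ell=\ell^\star$. That state lies outside $\mathcal U$. By Lemma 2, Problem 1 has no solution, and by Theorem 1 no level is feasible.

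Both decision problems are therefore undecidable. ∎
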